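# Tight Sample Complexity of Large-Margin Learning for Every Norm and Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the sample complexity of large-margin classification for every regularizing norm, every data distribution and every labeling. The characterization uses one function of the unlabeled distribution, the *free margin* $\rho_m(x)$. For the Euclidean norm, this is the median distance from $x$ to the span of $m$ random examples, divided by $\sqrt m$. We show that learning from about $m$ examples behaves like a population problem in which each training point gains, and each test point loses, a margin of $\rho_m(x)$. For any fixed additive slack in the training and test errors, the upper and lower bounds match up to constant factors in the sample size and the margin. They require no independence, tail or moment assumption. We also extend the adapted-dimension of Sabato, Srebro and Tishby to arbitrary norms. It determines the sample size at which margin bounds hold up to one logarithmic factor, and this factor cannot be removed.

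## 1 Introduction

This paper determines how many examples large-margin learning needs on a given source distribution. The learner looks for a linear predictor of norm at most one that has few margin violations on the training sample. We allow any norm and any distribution of $(X,Y)\in\mathbb R^d\times\{\pm1\}$.

The classical bounds in terms of dimension or norm are attained by some distributions, but they can be far from the truth for the distribution at hand. They cannot show that a rule is inadequate for a particular problem, or that one regularizer is better than another. Sabato, Srebro and Tishby [1] therefore sought a quantity that bounds the sample complexity of each distribution from both sides. They found one, the $\gamma$-adapted-dimension, for the Euclidean norm and distributions with independent sub-Gaussian coordinates. They left general distributions and other learning rules as a challenge.

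There are three obstacles to a general answer. Without independence, the covariance matrix does not determine the sample complexity [2]. For other norms, there is no Gram matrix to analyze. Finally, the sample complexity can depend on the labels: Section 8 gives one marginal with two separable labelings, which need $O(1)$ and $\Omega(d)$ examples. Hence no *number* computed from the marginal can be the answer.

We show that a *function* computed from the marginal suffices. The free margin $\rho_m(x)$ measures how far the prediction at $x$ can still move once the predictions at $m$ random points are fixed. Consider the worst test error among predictors with training margin error at most $\alpha$. We prove that, with about $m$ examples, this error is given by

$$
\sup_{\|w\|\le1}\ \mathbb P\big[Y\langle w,X\rangle\le\rho_m(X)\big]
\quad\text{subject to}\quad
\mathbb P\big[Y\langle w,X\rangle\le\gamma-\rho_m(X)\big]\le\alpha. \tag{1}
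$$

The formula bounds the error from both sides, up to an additive $\delta$ in the errors and factors $\mathrm{poly}(1/\delta)$ in the sample size and the margin. These factors do not depend on the norm, the dimension or the distribution. In the same sense, the largest gap between test error and training margin error is $\mathbb P[\rho_m(X)>\gamma]$, whatever the labels are.

We then identify the geometric reason for a small gap. In every norm, it occurs only if most of the distribution lies near a low-dimensional subspace, where nearness is measured by a Rademacher average. Up to a logarithm, the combination of dimension and norm proposed in [1] thus accounts for every case in which a uniform margin bound holds.

As in [1], we study moderate error levels and do not optimize the dependence on the accuracy. Also as in [1], we consider the worst predictor that the rule permits. The exact maximum-margin predictor can do better [13]. Our lower bound for (1) allows a tolerance $\delta$ in the training error, which the lower bound of [1] does not need. Section 8 shows that without a tolerance, the sample complexity of a general distribution can depend on events of vanishing probability.

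### Related work

The closest results are [1] and its journal version [2]. The latter proves the Euclidean upper bound for all distributions, but its lower bound still requires independent sub-Gaussian coordinates. Worst-case bounds for general normed spaces appear in [3, 4], and sharp distribution-free bounds for general function classes appear in [5].

For a fixed distribution, Vapnik and Chervonenkis [6] and Talagrand [7] characterize uniform convergence in the limit of an infinite sample. Talagrand shows that failure is witnessed by a region on which almost every sample is shattered. Our lower bound is a finite-sample relative of this result, in which the margin varies from point to point and almost all of the sample is controlled at once. For a fixed finite set of points, Mendelson and Vershynin [8] and Rudelson and Vershynin [9] relate entropy, shattering and coordinate sections. We use the main theorem of [8]. These results do not determine the error of a learning rule under a given labeling.

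Koehler et al. [10] prove dimension-plus-norm upper bounds for interpolation in any norm, with Gaussian data. Barzilai and Shamir [11] study minimum-norm interpolation beyond Euclidean norms and Gaussian inputs. Montanari et al. [12] obtain exact asymptotics for the Euclidean maximum-margin classifier on Gaussian data. Fitting random labels as a test of capacity was popularized by Zhang et al. [14].

Our proofs borrow the Hobby–Rice use of the Borsuk–Ulam theorem [15], the translation argument behind the dual Sudakov inequality [16, Section 3.3], and the idea of reducing correlations by revealing a few variables [17, 18].

## 2 Problem setting and definitions

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with unit ball $W$ and dual norm $\|\cdot\|_*$. We write $w\perp S$ if $\langle w,x\rangle=0$ for all $x\in S$. For a subspace $V$, duality gives

$$
\operatorname{dist}_*(z,V):=\min_{z'\in V}\|z-z'\|_*=\max_{w\in W,\ w\perp V}\langle w,z\rangle .
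$$

Let $D$ be a distribution over $\mathbb R^d\times\{\pm1\}$ with marginal $D_X$. A *labeling* is a conditional distribution of $Y$ given $X$. The margin error of $w$ is $\ell_\gamma(w,D)=\mathbb P[Y\langle w,X\rangle\le\gamma]$, its empirical version is $\hat\ell_\gamma(w,S)$, and $\ell^*_\gamma=\inf_{w\in W}\ell_\gamma(w,D)$. We omit the subscript when $\gamma=0$, so ties count as errors. Following [1], we measure error on an independent test sample.

**Definition 2.1.** Let $S,\tilde S\sim D^n$ be independent and let $\gamma>0$. The **learning curve** and the **generalization gap** are

$$
\mathcal E_n(\alpha,\gamma)=\mathbb E\sup\{\hat\ell(w,\tilde S): w\in W,\ \hat\ell_\gamma(w,S)\le\alpha\},
$$

$$
G_n(\gamma)=\mathbb E\sup_{w\in W}\big[\hat\ell(w,\tilde S)-\hat\ell_\gamma(w,S)\big],
$$

where $\sup\emptyset=0$. The **sample complexity** $n(\epsilon,\alpha,\gamma)$ is the least $n_0\ge1$ such that $\mathcal E_n(\alpha,\gamma)\le\epsilon$ for all $n\ge n_0$.

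Taking $\alpha$ slightly above $\ell^*_\gamma$ corresponds to margin-error minimization with a small tolerance. The gap controls the usual margin bound. In particular, every margin-error minimizer has expected test error at most $\ell^*_\gamma+G_n(\gamma)$.

For i.i.d. variables $Z_i$, the quantity $\frac1n\mathbb E\sup_f\sum_{i\le n}f(Z_i)$ is non-increasing in $n$, by averaging over subsamples. In particular, $G_n$ is non-increasing.

Throughout, $C$ and $c$ are positive universal constants that may change between occurrences, and the $\sigma_i$ are independent uniform signs. We fix $\delta\in(0,\frac12]$ and set

$$\Lambda=\lceil1/\delta\rceil^{C_0}.$$

Each statement involving $\Lambda$ holds for every sufficiently large universal integer $C_0$. Sets and functions are assumed to be Borel.

## 3 The free margin

Let $S$ and $T=(x_1,\dots,x_m)$ be two unlabeled samples of size $m$. The predictors that vanish on $S$ produce on $T$ the vectors in

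$$H(S,T)=\{(\langle w,x_i\rangle)_{i\le m}: w\perp S\}\subseteq\mathbb R^m .$$

For $v\in H(S,T)$, let $|v|$ be the least norm of a predictor $w\perp S$ that produces $v$. This is a norm on $H(S,T)$. Let $\mu_{S,T}$ be the probability measure on $H(S,T)$ with density proportional to $\exp(-m|v|^2/2)$. If $H(S,T)=\{0\}$, it is a point mass. Let $r_i(S,T)$ be the standard deviation of $v_i$ under $\mu_{S,T}$.

**Definition 3.1.** The **free margin** $\rho_m(x)$ is the smallest median of $r_1(S,(x,X_2,\dots,X_m))$, where $X_2,\dots,X_m$ and the points of $S$ are independent draws from $D_X$.

The next lemma shows that $\mu_{S,T}$ describes predictors of roughly unit norm or less. It also computes the Euclidean case.

**Lemma 3.2.** *Let $v\sim\mu_{S,T}$.*

(a) *The variable $m|v|^2$ is chi-square with $\dim H(S,T)\le m$ degrees of freedom.*

(b) *Each $v_i$ is symmetric, and $\mathbb P[|v_i|\ge r_i/4]\ge\frac12$.*

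(c) *For the Euclidean norm,*
$$\rho_m(x)=m^{-1/2}\operatorname{median}\big[\operatorname{dist}(x,\operatorname{span}(X_1,\dots,X_m))\big].$$

*Proof.* Part (a) holds because the volume of $\{|v|\le t\}$ is proportional to $t^{\dim H(S,T)}$.

For (b), the measure $\mu_{S,T}$ is symmetric and log-concave, and hence so are its marginals. A log-concave density on $\mathbb R$ with standard deviation $r>0$ is bounded by $1/r$ [19, Lemma 5.5]. The case $r_i=0$ is trivial.

For (c), let $\Gamma$ be the Gram matrix of the projections of the $x_i$ onto $S^\perp$. Then $H(S,T)$ is the range of $\Gamma$ and $|v|^2=v^\top\Gamma^+v$. Thus $\mu_{S,T}=\mathcal N(0,\Gamma/m)$. ∎

We can now name the quantity in (1).

**Definition 3.3.** For $R:\mathbb R^d\to[0,\infty)$, the **population curve** is

$$
\mathcal E[R](\alpha,\gamma)=\sup\Big\{\mathbb P[Y\langle w,X\rangle\le R(X)]:\ w\in W,\ \mathbb P[Y\langle w,X\rangle\le\gamma-R(X)]\le\alpha\Big\}.
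$$

This is non-decreasing in $R$ and $\alpha$, and non-increasing in $\gamma$. Replacing $w$ by $w/K$ shows that a constant factor can be moved from $R$ to the margin:

$$\mathcal E[KR](\alpha,\gamma)\le\mathcal E[R](\alpha,\gamma/K)\qquad\text{for }K\ge1. \tag{2}$$

## 4 A sample complexity upper bound using the free margin

We first bound a version of the fat-shattering dimension in which each point has its own margin.

**Definition 4.1.** Let $R:\mathbb R^d\to[0,\infty]$ and $T=(x_1,\dots,x_n)$. A set $J\subseteq[n]$ is **$R$-shattered** if for every $\sigma\in\{\pm1\}^J$ there is a $w\in W$ with $\sigma_i\langle w,x_i\rangle>R(x_i)$ for all $i\in J$. The largest size of such a set is $\operatorname{fat}(T,R)$.

The Euclidean argument of [1] removes a subspace by orthogonal projection. In a general norm, projections can have large norm. The following lemma replaces them.

**Lemma 4.2.** *If $J$ is $R$-shattered and $\dim V\le k$, then some $w\in W$ with $w\perp V$ satisfies $|\langle w,x_i\rangle|>R(x_i)$ for all but at most $k$ indices $i\in J$.*

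*Proof.* We may assume $J=[q]$ with $q>k$. Choose the shattering predictors so that $w_{-\sigma}=-w_\sigma$. For $u\in[-1,1]^q$, define

$$w(u)=\sum_\sigma w_\sigma\prod_{i\le q}\frac{1+\sigma_iu_i}{2}.$$

This is a continuous odd map into $W$. If $u_i=\pm1$, then $u_i\langle w(u),x_i\rangle>R(x_i)$.

Given a unit vector $z=(z_0,\dots,z_k)$, cut $[0,q]$ into consecutive intervals of lengths $qz_0^2,\dots,qz_k^2$. Let $g_z$ equal $\operatorname{sign}(z_j)$ on interval $j$, and put $u_i(z)=\int_{i-1}^ig_z$. The map $u(z)$ is continuous and odd. There are only $k$ cuts, so all but at most $k$ coordinates of $u(z)$ are $\pm1$.

The restriction of $\langle w(u(z)),\cdot\rangle$ to $V$ gives a continuous odd map from the $k$-sphere to a space of dimension at most $k$. By the Borsuk–Ulam theorem, it has a zero. ∎

**Theorem 4.3.** *For all $m,n$ and $K\ge1$, a sample $T\sim D_X^n$ satisfies*
$$\mathbb E\operatorname{fat}(T,K\rho_m)\le C(m+n/K).$$

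*Proof.* We may assume $n\ge m$ and, by at most doubling $n$, that $m$ divides $n$. Write $T=(X_1,\dots,X_n)$ and $R_i=\rho_m(X_i)$. Independently draw $S\sim D_X^m$ and a uniform partition of $T$ into batches $T_1,\dots,T_{n/m}$ of size $m$. Let $\mu=\prod_t\mu_{S,T_t}$, viewed as a measure on $\mathbb R^n$. Let $r_i$ be the standard deviation of its $i$th coordinate.

Put $\pi_i=\mathbb P[r_i\le R_i\mid T]$. Given $X_i$, this is a U-statistic of order $m-1$ in the other $n-1$ points, with a $[0,1]$-valued kernel and mean at least $\frac12$. Its variance is at most $m/(4n)$ [20]. By Chebyshev's inequality, the number $b$ of indices with $\pi_i<\frac14$ satisfies $\mathbb Eb\le4m$.

Fix $T$ and a $K\rho_m$-shattered set $J$. By averaging, we can fix $S$ and the partition so that $J'=\{i\in J:r_i\le R_i\}$ has size $q\ge(|J|-b)/4$. It remains to prove that $q\le C(m+n/K)$. Assume $q\ge16m$.

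For $I\subseteq J'$, apply Lemma 4.2 to $J'$ and the span of $S\cup\{X_i:i\in I\}$. We obtain $w_I\in W$ that vanishes on $S$ and on $I$. The lemma allows $m+|I|$ exceptional indices, and every index in $I$ is exceptional. Hence $|\langle w_I,X_i\rangle|>KR_i$ for all but at most $m$ indices of $J'\setminus I$.

A Hamming ball of radius $q/4$ contains at most an $e^{-q/8}$ fraction of the subsets of $J'$. We can therefore choose at least $e^{q/8}$ subsets with pairwise symmetric differences of size at least $q/4$. For each of them, let
$$u^I=\tfrac{16}{K}(\langle w_I,X_i\rangle)_{i\le n}.$$
Any two of these vectors differ by more than $16R_i$ at no fewer than $q/4-2m\ge q/8$ indices $i\in J'$.

The measure $\mu$ has density proportional to $e^{-\Phi(v)^2/2}$ on $\prod_tH(S,T_t)$. Here $\Phi$ is the norm given by $\Phi(v)^2=m\sum_t|v^{(t)}|^2$, where $v^{(t)}$ is the part of $v$ in batch $t$. Each $u^I$ lies in this space and has $\Phi(u^I)\le16\sqrt n/K$. Define

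$$B=\big\{v:\ \Phi(v)\le2\sqrt n,\quad \#\{i\in J':|v_i|>8R_i\}<q/16\big\}.$$

We have $\mathbb E\Phi(v)^2\le n$, and $\mu(|v_i|>8R_i)\le\frac1{64}$ for $i\in J'$. Markov's inequality gives $\mu(B)\ge\frac12$.

The translates $B+u^I$ are disjoint, because two vectors in $B$ differ by more than $16R_i$ at fewer than $q/8$ indices of $J'$. For $v\in B$,
$$\tfrac12\Phi(v+u^I)^2\le\tfrac12\Phi(v)^2+160n/K,$$
so $\mu(B+u^I)\ge\frac12e^{-160n/K}$. Summing over $I$ gives $q/8\le\ln2+160n/K$. ∎

We next pass from shattering to uniform convergence. Say that a loss $\psi(x,y,t)\in[0,1]$ has *width* $R$ if it is monotone in $t$ for each $(x,y)$ and

$$R(x)\,|\psi(x,y,t)-\psi(x,y,t')|\le|t-t'| .$$

Where $R(x)=\infty$, this means that $\psi$ is constant in $t$. Call $R$ **$(n,\eta)$-safe** if, for every labeling of $D_X$ and every loss of width $R$,

$$\mathbb E\sup_{w\in W}\Big|\frac1n\sum_{i\le n}\psi(X_i,Y_i,\langle w,X_i\rangle)-\mathbb E\,\psi(X,Y,\langle w,X\rangle)\Big|\le\eta .$$

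Increasing $R$ preserves safety.

**Lemma 4.4.** *Let $\eta\in(0,\frac12]$. If $1+\mathbb E\operatorname{fat}(T,R)\le\eta^3n$ for $T\sim D_X^n$, then $3R/\eta$ is $(n,C\eta)$-safe.*

*Proof.* Fix a sample and a loss of width $3R/\eta$. Let $F\subseteq[0,1]^n$ be the set of loss vectors of the predictors in $W$. By [8, Theorem 1], $F$ has a $C\eta$-cover in the normalized Euclidean norm of size at most $(2/\eta)^{Cq}$. Here $q$ is the largest size of a set $J$ with levels $h_i$ such that $F$ realizes every pattern of the inequalities $f_i\ge h_i+\eta$ and $f_i\le h_i$ on $J$.

Let $w_\sigma$ realize the pattern $\sigma$. Two predictions at $x_i$ whose losses differ by at least $\eta$ are more than $2R(x_i)$ apart. By monotonicity, the predictors $(w_\sigma-w_{-\sigma})/2$ therefore $R$-shatter $J$. Thus $q\le\operatorname{fat}(T,R)$.

Symmetrization and the maximal inequality for a finite class now bound the expected deviation by
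$$C\eta+C\sqrt{(1+\mathbb Eq)\ln(2/\eta)/n}\le C\eta. \qquad∎$$

Applying Theorem 4.3 with $K=C/\eta^3$ and rescaling $\eta$ gives the following.

**Corollary 4.5.** *If $\eta\in(0,\frac12]$ and $n\ge Cm/\eta^3$, then $C\eta^{-4}\rho_m$ is $(n,\eta)$-safe.*

**Theorem 4.6 (Upper bound).** *For every norm, every $D$, every $\alpha$, every $\gamma>0$ and all $n\ge\Lambda m$,*

$$\mathcal E_n(\alpha,\gamma)\le\mathcal E[\Lambda\rho_m](\alpha+\delta,\gamma)+\delta,
\qquad
G_n(\gamma)\le\mathbb P[\rho_m(X)>\gamma/\Lambda]+\delta .$$

*Proof.* The function $R=\Lambda\rho_m$ is $(n,\delta^2/2)$-safe. For any threshold $\theta(x)$, linear interpolation gives a loss of width $R$ with
$$\mathbf 1[yt\le\theta(x)-R(x)]\le\psi(x,y,t)\le\mathbf 1[yt\le\theta(x)].$$

First take $\theta=\gamma$. By Markov's inequality, with probability at least $1-\delta/2$ every $w\in W$ satisfies
$$\mathbb P[Y\langle w,X\rangle\le\gamma-R(X)]\le\hat\ell_\gamma(w,S)+\delta .$$
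Next take $\theta=R$. Then $\hat\ell(w,\tilde S)\le\mathbb P[Y\langle w,X\rangle\le R(X)]+\Delta$ for all $w\in W$, where $\Delta\ge0$ and $\mathbb E\Delta\le\delta^2/2$. Together these prove the first claim.

For the second claim, let $R$ be any $(n,\eta)$-safe function. Use the loss that equals $\min(1,\max(0,1-yt/\gamma))$ where $R(x)\le\gamma$, and zero elsewhere. Applying safety to both $S$ and $\tilde S$ gives

$$G_n(\gamma)\le\mathbb P[R(X)>\gamma]+2\eta. \tag{3}$$

The claim is the case $R=\Lambda\rho_m$. ∎

## 5 Sample complexity lower bounds using random labels

The lower bound of [1] requires the whole sample to be shattered. For a general distribution, only part of the space may allow overfitting. A bad predictor must exploit that part while keeping its margin on the rest. The following notion provides this control.

**Definition 5.1.** A function $R:\mathbb R^d\to[0,\infty)$ is **$(N,\eta)$-fittable** if, for independent $X_1,\dots,X_N\sim D_X$,

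$$\mathbb E\min_{u\in W}\#\{i\le N:\sigma_i\langle u,X_i\rangle<R(X_i)\}\le\eta N .$$

Even where $R$ vanishes, the definition restricts the sign of the prediction.

**Theorem 5.2.** *If $R$ is $(4n,\delta^2/32)$-fittable and $n\ge C/\delta^3$, then for every labeling,*

$$\mathcal E_n(\alpha,\gamma)\ge\mathcal E[\delta R](\alpha-\delta,(1+\delta)\gamma)-\delta,
\qquad G_n(\gamma)\ge\mathbb P[R(X)>\gamma]-\delta .$$

*Proof.* Draw an infinite sequence $(X_i,Y_i)\sim D$ and independent uniform signs $\tau_i$. Let $S$ consist of the first $n$ examples with $\tau_i=1$, and $\tilde S$ of the first $n$ with $\tau_i=-1$. These are independent samples from $D^n$. Except with probability $2e^{-n/2}$, both lie among the first $4n$ examples.

The signs $\sigma_i=\tau_iY_i$ are uniform and independent of the $X_i$. Choose $u\in W$ to fit them on the first $4n$ examples, and let $M$ be its number of failures. Then $\mathbb EM\le\delta^2n/8$. Apart from the failures,
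$$Y\langle u,X\rangle\ge R(X)\ \text{ on }S,\qquad Y\langle u,X\rangle\le-R(X)\ \text{ on }\tilde S .$$

Fix a $w$ that is feasible for $\mathcal E[\delta R](\alpha-\delta,(1+\delta)\gamma)$, and put
$$\hat w=\frac{w+\delta u}{1+\delta}\in W.$$
By Hoeffding's inequality, except with probability $e^{-n\delta^2/2}$, at most an $\alpha-\delta/2$ fraction of $S$ has $Y\langle w,X\rangle\le(1+\delta)\gamma-\delta R(X)$. Also, $M\le\delta n/2$ except with probability $\delta/4$.

All three events hold with probability at least $1-\delta/2$. In that case $\hat\ell_\gamma(\hat w,S)\le\alpha$, and $\hat w$ errs on all but at most $M$ of the test points with $Y\langle w,X\rangle\le\delta R(X)$. Taking expectations and then the supremum over $w$ proves the first claim.

For the second claim, use $u$ itself. When both samples lie among the first $4n$ examples, its gap is at least the fraction of $S$ with $R(X)>\gamma$, minus $M/n$. Otherwise use the predictor $0$, whose gap is zero. ∎

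## 6 A lower bound for every norm and every distribution

It remains to show that random labels can be fitted with a margin proportional to $\rho_m$.

**Theorem 6.1.** *If $\eta\in(0,\frac12]$ and $N\le c\eta^4m$, then $c\rho_m/\ln(2/\eta)$ is $(N,\eta)$-fittable.*

The proof is in Appendix A.1. The definition of $\rho_m$ supplies a random predictor that vanishes on half of a sample and is often large on the other half, but it gives no control over signs. We couple the random choice of the vanishing half with the labels, so that the predictor almost always vanishes or has the correct sign. Averaging $O(\ln(2/\eta))$ such predictors then gives a margin at almost every point.

Theorem 5.2, together with Theorem 6.1 for $\eta=\delta^2/32$, gives the lower bound.

**Theorem 6.2 (Lower bound).** *For every norm, every $D$, every $\alpha$, every $\gamma>0$ and all $\Lambda\le n\le m/\Lambda$,*

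$$\mathcal E_n(\alpha,\gamma)\ge\mathcal E[\rho_m/\Lambda](\alpha-\delta,(1+\delta)\gamma)-\delta,
\qquad
G_n(\gamma)\ge\mathbb P[\rho_m(X)>\Lambda\gamma]-\delta .$$

## 7 The adapted-dimension in an arbitrary norm

We now describe geometrically the distributions whose gap is small.

**Definition 7.1.** The **adapted-dimension** $k_{\gamma,\epsilon}$ of $D_X$ is the least $k\ge1$ for which there are a subspace $V$ of dimension at most $k$ and a set $A$ with $\mathbb P[X\notin A]\le\epsilon$ such that

$$\mathbb E\operatorname{dist}_*\Big(\sum_{i\le k}\sigma_iX_i\mathbf 1_A(X_i),\,V\Big)\le\gamma k. \tag{4}$$

To compare with [1], take the Euclidean norm and $\epsilon=0$, and replace the mean in (4) by the root mean square. The condition becomes $\mathbb E\operatorname{dist}(X,V)^2\le\gamma^2k$, which defines their $k_\gamma$.

**Theorem 7.2.** *For every norm, every $D$, and all $\gamma>0$ and $\epsilon\ge0$:*

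(a) *If $n\ge\Lambda k_{\gamma/\Lambda,\epsilon}$, then $G_n(\gamma)\le\epsilon+\delta$.*

(b) *If $G_n(\gamma)\le\epsilon$, then $k_{\Lambda\gamma,\epsilon+\delta}\le\Lambda n\ln(2n)$.*

The main difficulty in (b) is that $V$ and $A$ must be chosen before the sample is drawn. We first find a subspace that works on an exponentially small fraction of samples. We then show that, after a small region is discarded, this subspace works in expectation. The second step costs a logarithm, and that cost is necessary.

**Theorem 7.3.** *For all $\epsilon\in(0,1)$ and $K\ge1$ there is an $a>0$ with the following property. For every sufficiently large $n$, there are a norm, a marginal and a margin $\gamma$ such that $G_n(\gamma)\le\epsilon$ for every labeling, but $k_{K\gamma,1/2}\ge an\ln n$.*

The proofs are in Appendices A.2 and A.3.

## 8 Summary and consequences

Let $m^*(\epsilon,\alpha,\gamma)$ be the least $m$ for which the value of (1) is at most $\epsilon$. Theorems 4.6 and 6.2, together with (2), show that for every norm and every labeled distribution,

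$$
\Lambda^{-2}\,m^*(\epsilon+\delta,\ \alpha-\delta,\ 2\Lambda\gamma)\ \le\ n(\epsilon,\alpha,\gamma)\ \le\ \Lambda\,m^*(\epsilon-\delta,\ \alpha+\delta,\ \gamma/\Lambda). \tag{5}
$$

For the left inequality, apply Theorem 6.2 with $n=\Lambda\, n(\epsilon,\alpha,\gamma)$ and $m=\Lambda n$.

**Kernel methods.** The proofs of Theorems 4.6 and 6.2 apply unchanged in a separable Hilbert space. By Lemma 3.2, $m\rho_m(x)^2$ is then the median posterior variance at $x$ of the Gaussian process with the given kernel, after $m$ noiseless random observations. Distances to the span decrease with the sample size, so $\rho_{km}\le\rho_m/\sqrt k$. The factors multiplying $\rho_m$ in both theorems can therefore be absorbed into the sample size, and the margin changes only by a factor of $1+\delta$.

**The learning curve depends on the labels.** Take the Euclidean norm on $\mathbb R^{d+2}$ and $\gamma=\frac14$. Let $X$ be $e_1$, $e_2$ or $\sqrt d\,(3e_1+3e_2+e_j)$, each with probability $\frac13$, where $j$ is uniform in $\{3,\dots,d+2\}$.

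Suppose all labels are positive. Once each of $e_1$ and $e_2$ makes up more than a quarter of $S$, a margin error of at most $\frac14$ forces $w_1,w_2>\frac14$. Such a predictor makes no errors, so $\mathcal E_n(\frac14,\gamma)\le2e^{-n/72}$.

Now label $e_2$ negatively. The distribution is still separable with margin $\gamma$, by $(2e_1-e_2)/\sqrt5$. Consider $\frac12(e_1-e_2)+\frac1{2\sqrt d}\sum_{j\ge3}\pm e_j$, with a plus sign exactly for the indices $j$ seen in $S$. It has no training margin errors, so $\mathcal E_n(0,\gamma)\ge\frac13(1-n/d)$.

This example also explains the tolerance in $\alpha$. With positive labels, reduce the masses of $e_1$ and $e_2$ to $d^{-1/2}$ each. Exact minimization then needs $O(\sqrt d)$ examples, whereas it needs $\Omega(d)$ if these two points are removed.

**The gap does not depend on the labels.** For $m\ge\Lambda^2$, our bounds give
$$G_{\Lambda m}(\Lambda\gamma)-\delta\le\mathbb P[\rho_m(X)>\gamma]\le G_{\lfloor m/\Lambda\rfloor}(\gamma/\Lambda)+\delta .$$
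The two sides may use different labelings. Hence a uniform margin bound that holds for one labeling holds, up to constants, for all labelings.

**Gaussian data in any norm.** For $X\sim\mathcal N(0,\Sigma)$, let $g_\gamma$ be the least $k\ge1$ such that $\mathbb E\operatorname{dist}_*(X,V)\le\gamma\sqrt k$ for some $V$ of dimension at most $k$. Appendix A.4 shows that the least $n$ with $G_n(\gamma)\le\frac1{40}$ lies between $cg_\gamma/\ln(2g_\gamma)$ and $Cg_\gamma$.

**Error on the distribution.** One may replace the objectives in both $\mathcal E_n$ and $\mathcal E[R]$ by $\ell(w,D)$, which is the error used in [2]. Theorem 4.6 then holds with the same proof, and Theorem 6.2 holds with a factor $\frac12$ on the population curve. Indeed, in the proof of Theorem 5.2, the predictor $\hat w'=(w-\delta u)/(1+\delta)$ plays the same role for $\tilde S$ that $\hat w$ plays for $S$, and $\ell(\hat w,D)+\ell(\hat w',D)\ge\ell(w,D)$.

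Two questions remain open: the sharp dependence on $\delta$, and an equally general characterization for the maximum-margin predictor itself.

## References

[1] S. Sabato, N. Srebro, N. Tishby. Tight sample complexity of large-margin learning. *NIPS*, 2010.

[2] S. Sabato, N. Srebro, N. Tishby. Distribution-dependent sample complexity of large margin learning. *JMLR* 14:2119–2149, 2013.

[3] S. Mendelson, G. Schechtman. The shattering dimension of sets of linear functionals. *Ann. Probab.* 32, 2004.

[4] Y. Ashlagi, R. Livni, S. Moran, T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

[5] N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[6] V. Vapnik, A. Chervonenkis. Necessary and sufficient conditions for the uniform convergence of means to their expectations. *Theory Probab. Appl.* 26, 1981.

[7] M. Talagrand. The Glivenko–Cantelli problem. *Ann. Probab.* 15, 1987.

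[8] S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.* 152, 2003.

[9] M. Rudelson, R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* 164, 2006.

[10] F. Koehler, L. Zhou, D. J. Sutherland, N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. *NeurIPS*, 2021.

[11] D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.

[12] A. Montanari, F. Ruan, Y. Sohn, J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544, 2019.

[13] M. Glasgow, C. Wei, M. Wootters, T. Ma. Max-margin works while large margin fails: Generalization without uniform convergence. arXiv:2206.07892, 2022.

[14] C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

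[15] C. Hobby, J. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16, 1965.

[16] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

[18] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[19] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

[20] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.

[21] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[22] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

## Appendix A: Proofs

### A.1 Proof of Theorem 6.1

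Set $L=\lceil32\ln(4/\eta)\rceil$ and $Q=\lceil2^{16}/\eta\rceil$. For a small enough $c$, the assumption $1\le N\le c\eta^4m$ implies

$$QN\le m/2,\qquad 2L\sqrt{QN/m}\le\eta/4,\qquad L/m\le\eta/4. \tag{6}$$

**A random predictor.** A *run* is the following experiment. For $j\le m$, independently draw $Z_j,Z'_j\sim D_X$ and a fair bit $\xi_j$. If $\xi_j=1$, put $Z_j$ in position $j$ of $T$ and put $Z_j'$ in $S$. Otherwise do the reverse. Draw $v\sim\mu_{S,T}$, and let $w\perp S$ produce $v$ with $\|w\|=|v|$.

Each index receives a state $s_j\in\{0,\pm1,\pm2\}$:

- If $\xi_j=0$, then $s_j=0$. In this case $\langle w,Z_j\rangle=0$.
- If $\xi_j=1$, then $s_j$ has the sign of $v_j=\langle w,Z_j\rangle$, with a fair coin deciding ties. Its magnitude is $2$ if $|v_j|\ge\rho_m(Z_j)/4$, and $1$ otherwise.

The triples $(Z_j,Z'_j,s_j)$ are exchangeable. The fair bit, the definition of the median, the bound in Lemma 3.2(b) and the symmetry of $v_j$ each contribute a factor $\frac12$ to the estimate

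$$\mathbb P[s_j=s\mid Z_j]\ge\tfrac1{16}\qquad\text{for }s=\pm2. \tag{7}$$

**Three estimates.** Let $\mathcal F_t$ be generated by all the points $Z_j,Z'_j$ and by $s_1,\dots,s_t$. For $j>t$, write $q_{j,t}(s)=\mathbb P[s_j=s\mid\mathcal F_t]$.

First, the unrevealed bits remain nearly fair. For $t\le m/2$ and $j>t$,

$$\mathbb E\big|\mathbb P[s_j\ne0\mid\mathcal F_t]-\tfrac12\big|\le2\sqrt{t/m}. \tag{8}$$

To see this, let $b_j$ be the sign of $\mathbb E[2\xi_j-1\mid\mathcal F_t]$. Given the points, the bits are independent and fair, and the vector $(b_j)_{j>t}$ takes at most $5^t$ values. The maximal inequality for a finite class gives
$$\sum_{j>t}\mathbb E\big|\mathbb E[2\xi_j-1\mid\mathcal F_t]\big|=\mathbb E\sum_{j>t}b_j(2\xi_j-1)\le\sqrt{2(m-t)\,t\ln5}.$$
The terms on the left are equal by exchangeability, and (8) follows.

Second, there is a window in which the conditional probabilities change little. By exchangeability, $\phi(t)=\mathbb E\sum_sq_{j,t}(s)^2$ does not depend on $j>t$. Since $q_{j,t}$ is a martingale in $t$, the function $\phi$ is non-decreasing, with values in $[0,1]$. Hence some $a\in\{0,N,\dots,(Q-1)N\}$ has $\phi(a+N)-\phi(a)\le1/Q$. Fix this $a$. For $a<j\le a+N$,

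$$\mathbb E\sum_s\big(q_{j,j-1}(s)-q_{j,a}(s)\big)^2=\phi(j-1)-\phi(a)\le1/Q. \tag{9}$$

Third, for such $j$, the other points in the window say little about $s_j$:

$$\mathbb E\big(\mathbb P[s_j=s\mid Z_{a+1},\dots,Z_{a+N}]-\mathbb P[s_j=s\mid Z_j]\big)^2\le1/Q. \tag{10}$$

Indeed, take $Q$ disjoint sets of $N-1$ indices other than $j$. For each set, take the conditional expectation of $\mathbf 1[s_j=s]-\mathbb P[s_j=s\mid Z_j]$ given $Z_j$ and the points $Z_i$ in that set. Given $Z_j$, these $Q$ variables are independent and centered, so they are orthogonal. The second moment of each equals the left side of (10). Bessel's inequality proves the claim.

**Coupling a run with the labels.** Let $X=(X_1,\dots,X_N)$ and $\sigma$ be as in Definition 5.1. We generate a run as follows.

1. Set $Z_{a+i}=X_i$ for $i\le N$, and draw all other points independently.
2. Draw $s_1,\dots,s_a$ from their conditional distribution given the points.
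3. For $i=1,\dots,N$, put $j=a+i$. Draw $U_i$ uniformly from $(\frac12,1)$ if $\sigma_i=1$, and from $(0,\frac12)$ otherwise. Let $s_j$ be the $U_i$-quantile of $q_{j,j-1}$.
4. Complete the run according to its conditional distribution given $\mathcal F_{a+N}$.

After averaging over $\sigma$, the $U_i$ are independent and uniform on $(0,1)$. They are also independent of the first two steps. The run therefore has its original distribution, and (7)–(10) apply to it.

Fix $i$ and put $j=a+i$. The state $s_j$ can have the wrong sign only if one sign has conditional probability above $\frac12$. More precisely,
$$\mathbb P[\sigma_is_j<0\mid\mathcal F_{j-1}]\le\big(\mathbb P[s_j\ne0\mid\mathcal F_{j-1}]-\tfrac12\big)_+ .$$
By (8),

$$\mathbb P[\sigma_is_j<0]\le2\sqrt{QN/m}. \tag{11}$$

Now let $p_i=\mathbb P[s_j=2\sigma_i\mid X,\sigma]$. Since $\pm2$ are the extreme states,
$$p_i=\mathbb E\big[\min(1,2q_{j,j-1}(2\sigma_i))\mid X,\sigma\big]\ge\mathbb E\big[q_{j,j-1}(2\sigma_i)\mid X,\sigma\big].$$
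The first two steps do not use $\sigma$, so $\mathbb E[q_{j,a}(s)\mid X,\sigma]=\mathbb P[s_j=s\mid X]$ for each fixed $s$. Together with (7), this gives

$$\tfrac1{16}-p_i\le\sum_{s=\pm2}\Big(\mathbb E\big[\,|q_{j,j-1}(s)-q_{j,a}(s)|\ \big|\ X,\sigma\big]+\big|\mathbb P[s_j=s\mid X]-\mathbb P[s_j=s\mid X_i]\big|\Big).$$

By (9) and (10), the right side has $L_2$ norm at most $4/\sqrt Q$. Therefore

$$\mathbb P[p_i<\tfrac1{32}]\le2^{14}/Q\le\eta/4. \tag{12}$$

**Averaging.** Generate $L$ runs, independently given $(X,\sigma)$, with predictors $w_1,\dots,w_L$. By (12), the probability that no run has $s_{a+i}=2\sigma_i$ is
$$\mathbb E(1-p_i)^L\le\eta/4+e^{-L/32}\le\eta/2.$$
By (11) and (6), the probability that some run has $\sigma_is_{a+i}<0$ is at most $\eta/4$. By Lemma 3.2(a) and Chebyshev's inequality, the probability that some $\|w_l\|$ exceeds $2$ is at most $L/m\le\eta/4$.

If none of these events occurs, then $u=\frac1{2L}\sum_lw_l$ lies in $W$ and satisfies $\sigma_i\langle u,X_i\rangle\ge\rho_m(X_i)/(8L)$. Replace $u$ by $0$ whenever it is not in $W$. Each index fails with probability at most $\eta$, which proves the theorem. ∎

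### A.2 Proof of Theorem 7.2

*Proof of (a).* Let $k=k_{\gamma/\Lambda,\epsilon}$, with corresponding $V$ and $A$. Set $\eta=c\delta$. Let $R$ equal $\eta\gamma/3$ on $A$ and $\infty$ elsewhere, and write $g_w(x)=|\langle w,x\rangle|\mathbf 1_A(x)$.

Draw $T=(X_i)_{i\le n}$ and $S=(X_i')_{i\le k}$ independently. Lemma 4.2, applied to $V+\operatorname{span}S$, gives
$$\operatorname{fat}(T,R)\le2k+\frac3{\eta\gamma}\sup_{w\in W,\ w\perp V,\ w\perp S}\ \sum_{i\le n}g_w(X_i).$$
Split $T$ into at most $2n/k$ batches of size at most $k$. Since $g_w\ge0$ vanishes on $S$, the expected supremum for one batch is at most
$$\mathbb E\sup_{w\in W,\ w\perp V}\sum_{i\le k}\big(g_w(X_i)-g_w(X'_i)\big)\le2\gamma k/\Lambda .$$
The last inequality uses symmetrization, the contraction principle [16, Theorem 4.12] and (4).

Hence $1+\mathbb E\operatorname{fat}(T,R)\le3k+12n/(\eta\Lambda)\le\eta^3n$. By Lemma 4.4, the function equal to $\gamma$ on $A$ and $\infty$ elsewhere is $(n,\delta/2)$-safe. Now apply (3). ∎

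For (b) we need a lemma that turns an event of exponentially small probability into a bound in expectation.

**Lemma A.1.** *Let $X_1,X_2,\dots$ be independent with law $P$, let $\mathcal G$ be a family of non-negative functions, and let $N\ge2$. Suppose that the event*
$$F=\Big\{\sup_{g\in\mathcal G}\sum_{i\le N}g(X_i)\le1\Big\}$$
*has probability at least $e^{-\kappa N}$. Then there is a set $A$ with $P(A)\ge1-14\kappa$ such that, for every $k$,*
$$\mathbb E\sup_{g\in\mathcal G}\sum_{i\le k}g(X_i)\mathbf 1_A(X_i)\le16\big(k/N+\lceil8\ln N\rceil\big).$$

*Proof.* Call a sample of size $N$ conditioned on $F$ a *block*. For $0\le j<N$, let $p_j$ be the density, with respect to $P$, of element $j+1$ of a block given its first $j$ elements. Thus $p_j$ is a random function. The chain rule for relative entropy gives
$$\sum_{j<N}\mathbb E\int(p_j\ln p_j-p_j+1)\,dP=\ln\frac1{\mathbb P[F]}\le\kappa N .$$
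The integrand is non-negative, and it exceeds $\frac17$ when $p_j<\frac12$. Put
$$b(x)=\frac1N\sum_{j<N}\mathbb P[p_j(x)<\tfrac12],\qquad A=\{x:b(x)\le\tfrac12\}.$$
Then $\int b\,dP\le7\kappa$, so $P(A)\ge1-14\kappa$. A point with $\sup_gg(x)>1$ cannot occur in a block, and so has $p_j(x)=0$. Hence every $g\in\mathcal G$ is at most $1$ on $A$.

Let $L=\lceil8\ln N\rceil$. Form $L$ independent streams, each a concatenation of independent blocks. In each stream, reveal and skip an independent uniform number of elements from $\{0,\dots,N-1\}$. Then perform $k$ steps. At each step, choose a stream uniformly and read its next element. Given the past, this element has density $\bar p$, the average of the $L$ current conditional densities.

Given only the choices of streams, these $L$ densities are independent. Each is distributed as $p_j$ for a uniform $j$. For $x\in A$, each is therefore at least $\frac12$ at $x$ with probability at least $\frac12$. Hoeffding's inequality gives
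$$\mathbb P[\bar p(x)<\tfrac18]\le e^{-L/8}\le1/N .$$

At each step, output the element $x$ that was read with probability $\mathbf 1_A(x)\min(1,1/(8\bar p(x)))$. This contributes the output density $\mathbf 1_A\min(\bar p,\frac18)$. Use part of the remaining probability to output a *substitute* point, contributing the density $\mathbf 1_A(\frac18-\bar p)_+$. Otherwise output nothing.

Given the past, the total output density is exactly $\mathbf 1_A/8$. The outputs are thus distributed as an independent sample of size $k$ in which points outside $A$ are deleted and the others are kept with probability $\frac18$.

The elements that were read lie in at most $k/N+2L$ blocks. The expected number of substitutes is at most $k/(8N)$. Each block and each substitute contributes at most $1$ to the sum of any $g$ over the outputs. Applying Jensen's inequality to the decisions to keep points, we get
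$$\frac18\,\mathbb E\sup_g\sum_{i\le k}g(X_i)\mathbf 1_A(X_i)\le\frac kN+2L+\frac k{8N}. \qquad∎$$

*Proof of (b).* Let $\Lambda_0=\mathrm{poly}(1/\delta)$ be an integer for which Theorem 6.2 holds at accuracy $\delta/2$, and put $m=\Lambda_0^2n$. Since $G_{\Lambda_0n}(\gamma)\le G_n(\gamma)\le\epsilon$, that theorem shows that
$$A_0=\{x:\rho_m(x)\le\Lambda_0\gamma\}$$
has probability at least $1-\epsilon-\delta/2$.

Set $\eta=c\delta^2$, $N=\lceil Cm/\eta^3\rceil$ and $\gamma_1=C\eta^{-4}\Lambda_0\gamma$. By Corollary 4.5, the function equal to $\gamma_1$ on $A_0$ and $\infty$ elsewhere is $(N,\eta/2)$-safe. Apply this with uniformly random labels and the loss $\frac12+\frac12\mathbf 1_{A_0}(x)\operatorname{clip}(yt/\gamma_1)$, where clip truncates to $[-1,1]$. Write $x_i=X_i\mathbf 1_{A_0}(X_i)/\gamma_1$. Since $\min(1,t)\le\operatorname{clip}(t)$, the variable
$$\Psi=\max_{w\in W}\sum_{i\le N}\min(1,\sigma_i\langle w,x_i\rangle)$$
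satisfies $\mathbb E\Psi\le\eta N$. By the minimax theorem,
$$\Psi=\min_{t\in[0,1]^N}\Big(\sum_i(1-t_i)+\Big\|\sum_it_i\sigma_ix_i\Big\|_*\Big).$$

For $U\subseteq[N]$, let $\Sigma_U$ be the set of sign vectors $\sigma$ for which some $t\in[0,1]^N$ satisfies
$$t_i\ge\tfrac12\ \text{ for }i\notin U,\qquad\Big\|\sum_it_i\sigma_ix_i\Big\|_*\le2\eta N .$$
This set depends on the sample. With probability at least $\frac12$ we have $\Psi\le2\eta N$, and then $\sigma\in\Sigma_U$ for some $U$ of size at most $4\eta N$. There are at most $e^{4\sqrt\eta N}$ such sets. We can therefore fix one with
$$\mathbb P[\sigma\in\Sigma_U]\ge\tfrac12e^{-4\sqrt\eta N}.$$

Pajor's lemma [21] states that a family $\Sigma\subseteq\{\pm1\}^N$ projects onto all of $\{\pm1\}^J$ for at least $|\Sigma|$ sets $J$. A uniformly random $J$ thus has this property for $\Sigma_U$ with probability at least $\frac12e^{-4\sqrt\eta N}$. Also, $\mathbb P[|J|<N/4]\le e^{-N/8}$. Hence some fixed $J$ with $|J|\ge N/4$ has the property with probability at least $e^{-5\sqrt\eta N}$ over the sample.

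Put $I=J\setminus U$, so that $|I|\ge N/5$. Suppose that $J$ has the property, and that $w\in W$ vanishes on $X_i$ for all $i\notin I$. Choose $\sigma\in\Sigma_U$ that agrees with the signs of $\langle w,x_i\rangle$ on $I$. Then

$$\sum_{i\in I}|\langle w,x_i\rangle|\le2\Big\langle w,\sum_{i\le N}t_i\sigma_ix_i\Big\rangle\le4\eta N. \tag{13}$$

By Fubini's theorem, we can fix the points outside $I$ so that (13) holds for all such $w$ with probability at least $e^{-5\sqrt\eta N}$ over the points in $I$. Let $V$ be the span of the fixed points.

Apply Lemma A.1 with sample size $|I|$, with $\kappa=25\sqrt\eta$, and with the functions
$$x\mapsto\frac{|\langle w,x\rangle|\,\mathbf 1_{A_0}(x)}{4\eta N\gamma_1},\qquad w\in W,\ w\perp V .$$
It gives a set $A_1$ of probability at least $1-350\sqrt\eta\ge1-\delta/2$. Take $A=A_0\cap A_1$ and $k=N\lceil8\ln N\rceil\ge\dim V$. Then
$$\mathbb E\operatorname{dist}_*\Big(\sum_{i\le k}\sigma_iX_i\mathbf 1_A(X_i),V\Big)\le\mathbb E\sup_{w\in W,\ w\perp V}\sum_{i\le k}|\langle w,X_i\rangle|\mathbf 1_A(X_i)\le384\,\eta\gamma_1k .$$
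Finally, $384\eta\gamma_1\le\Lambda\gamma$ and $k\le\Lambda n\ln(2n)$ when $C_0$ is large enough. ∎

### A.3 Proof of Theorem 7.3

Divide the coordinates into $n$ groups of size $q$, where $q$ will be sufficiently large in terms of the other parameters. Let $\|w\|$ be the sum over the groups of the largest absolute coordinate in each group. Let $X$ be uniform on the standard basis, and set $\gamma=2/(\epsilon^2n)$.

A predictor in $W$ has a coordinate larger than $\gamma$ in absolute value in at most $1/\gamma$ groups. Let $N_b$ count the training points in group $b$, so that $\mathbb E\sum_bN_b^2\le2n$. The gap is at most the fraction of training points with margin above $\gamma$. By the Cauchy–Schwarz inequality,
$$G_n(\gamma)\le\frac1n\sqrt{2n/\gamma}=\epsilon .$$

Let $k=\lfloor an\ln n\rfloor$, which is at least $n$ for large $n$. By the monotonicity noted in Section 2, it suffices to show that (4), with margin $K\gamma$, fails for this $k$. Fix any $V$ of dimension at most $k$ and any $A$ of probability at least $\frac12$.

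At least $n/3$ groups meet $A$ in probability at least $1/(4n)$. Put $\lambda=\lceil2K\gamma k\rceil$. Each such group receives at least $\lambda$ sample points from $A$ with probability at least
$$\Big(\frac k{4n\lambda}\Big)^\lambda e^{-k/(2n)}\ge e^{-C'k/n},$$
where $C'$ depends only on $\epsilon$ and $K$. For $a=1/(2C')$, this is at least $n^{-1/2}$. Multinomial counts are negatively associated. Hence some group receives at least $\lambda$ such points with probability at least $1-(1-n^{-1/2})^{n/3}$, which tends to $1$.

Let $z=\sum_{i\le k}\sigma_iX_i\mathbf 1_A(X_i)$, and let $u$ be its restriction to that group. Let $\Pi$ be the orthogonal projection onto the span of the restrictions of $V$ to the individual groups. It has rank at most $kn$, its range contains $V$, and it acts on each group separately. We have
$$\mathbb E\sum_{i\le k}\|\Pi X_i\|_2\le k\sqrt{k/q}.$$
So, as $q\to\infty$, with probability tending to $1$ the $X_i$ are distinct and $\|\Pi u\|_2\le\frac1{10}$. This holds uniformly in $V$ and $A$.

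In that case $w=u-\Pi u$ is supported on one group and satisfies $w\perp V$, $\|w\|\le1.1$ and $\langle w,z\rangle\ge\lambda-0.01$. Thus $\operatorname{dist}_*(z,V)\ge0.9\lambda$. For large $n$ and $q$, it follows that $\mathbb E\operatorname{dist}_*(z,V)>\lambda/2\ge K\gamma k$. ∎

### A.4 The Gaussian bound of Section 8

A signed sum of $k$ independent copies of $X$ is distributed as $\sqrt kX$, so $k_{\gamma,0}\le g_\gamma$. The definition also gives $g_{\gamma/K}\le\lceil K^2\rceil g_\gamma$ for $K\ge1$. By Theorem 7.2 with $\delta=\frac1{40}$, it remains to prove $k_{\gamma,1/20}\ge g_{2\gamma}$.

Fix $V$ and a set $A$ of probability at least $\frac{19}{20}$. Write $X=\Sigma^{1/2}\zeta$ with $\zeta$ standard Gaussian. Put $f(u)=\operatorname{dist}_*(\Sigma^{1/2}u,V)$ and $M=\mathbb Ef(\zeta)$. Every linear functional dominated by the seminorm $f$ has Euclidean norm at most $\sqrt{\pi/2}\,M$. Therefore $f(u)\le\sqrt{\pi/2}\,M\|u\|_2$.

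Let $\zeta'$ have the law of $\zeta$ conditioned on $X\in A$. Talagrand's transportation inequality [22] gives a coupling in which $\mathbb E\|\zeta-\zeta'\|_2^2$ is at most twice the relative entropy of this law with respect to the Gaussian, and hence at most $2\ln\frac{20}{19}$. Using Jensen's inequality and then independent copies of this coupling,

$$\mathbb Ef\Big(\sum_{i\le k}\sigma_i\zeta_i\mathbf 1_A(X_i)\Big)\ge\tfrac{19}{20}\,\mathbb Ef\Big(\sum_{i\le k}\sigma_i\zeta_i'\Big)\ge\tfrac{19}{20}\Big(1-\sqrt{\pi\ln\tfrac{20}{19}}\Big)M\sqrt k\ge\tfrac12M\sqrt k .$$

Thus (4) implies $M\le2\gamma\sqrt k$, as required. ∎
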